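# The Exact Leading Constant for Non-Adaptive Group Testing on General Set-Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In generalized group testing, the contaminated set is an unknown edge of a known hypergraph $H=(V,E)$ whose edges have size at most $d$. Gonen, Langberg and Sprintson showed that $O(\frac d\beta\log|E|)$ non-adaptive tests suffice if, for any two edges, the larger of their two set differences has size at least $\beta$.

We determine the worst-case number of tests up to a factor of $1+o(1)$. The answer also depends on a lower bound $\alpha\ge0$ on the size of the smaller difference. For fixed $\alpha\le\beta$, with $d\to\infty$ and $|E|$ superpolynomial in $d$, it is
$$(1+o(1))\frac{d\ln|E|}{\psi\,(\ln2)^2},\qquad \psi=\beta+\min\Big\{\alpha,\ \min_{j=1,2,\dots}\Big(j+\frac{\beta-1}{j}\Big)\Big\}.$$
In particular, if no edge contains another, half of the best previously stated number of tests suffices, and this is optimal.

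## I. Introduction

A group test reports whether a pool of items contains a contaminated one. When prior knowledge restricts which sets can be contaminated, fewer tests may be needed. Gonen, Langberg and Sprintson [1] model such knowledge by a hypergraph $H=(V,E)$, one edge of which is the contaminated set. Their non-adaptive bound of $O(\frac d\beta\log|E|)$ tests shows that edges which are far apart are cheaper to tell apart. We ask exactly how much cheaper.

**Contribution.** We replace this bound by an asymptotic formula for the worst case (Theorem 1). Under the hypotheses of [1] alone, the effective distance $\psi$ equals $\beta$. Our main finding concerns edges that differ in both directions. The smaller difference $\alpha$ adds to the effective distance, but only up to a threshold of about $2\sqrt\beta$. For uniform hypergraphs with $\beta=1,2,3,4,5$, we get $\psi=2,4,6,7.5,9$.

The upper bound uses a random design that may leave many pairs of edges unseparated. We show that these pairs all differ inside a vertex set that meets every edge in $O(1)$ vertices, so $O(\log|E|)$ further tests repair the design. Two families of random hypergraphs give the matching lower bound.

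**Related works.** The closest earlier result is due to Vorobyev [2], who states the upper bound $(1+o(1))d\ln|E|/(\ln2)^2$. He omits the proof and refers to the constant-weight ensemble of [3]. This is the case $(\alpha,\beta)=(0,1)$ of our upper bound. De Bonis obtains $O(\frac d\beta\log|E|)$ tests from selectors when $\alpha=\beta$ [4], and gives few-stage algorithms and a non-adaptive lower bound [5]. To our knowledge, all published lower bounds for large $d$ lose a factor of order at least $\log d$. Probabilistic priors are studied in [6], and cover-free families on graphs in [7].

Several of our tools have known origins. We decompose set families as in work on sunflowers and spread approximations [8], [9]. The union bound over all designs against a random instance is in the style of [10]. The lower bound also needs an estimate of the probability that random columns of a test matrix cover another column, a quantity studied for Bloom filters in [11]. For independently contaminated items, the FKG inequality gives such estimates with the constant $(\ln2)^2$ [12], [13]. We know of no published version for exactly $d$ items and probabilities far below $\exp(-d)$, so we prove one in Section IV. That proof borrows the own-subset argument of [14] and the energy increment method, as in [15].

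## II. Problem Formulation

A test $T\subseteq V$ *separates* two edges if it meets exactly one of them. A *solution* for $H$ is a family of tests that separates every two distinct edges.

**Definition 1.** Let $\beta\ge1$ and $0\le\alpha\le\beta$ be integers. A hypergraph has *distance* $(\alpha,\beta)$ if all distinct edges $e,e'$ satisfy
$$\min\{|e\setminus e'|,|e'\setminus e|\}\ge\alpha,\qquad \max\{|e\setminus e'|,|e'\setminus e|\}\ge\beta .$$
Let $t_{\alpha,\beta}(d,m)$ be the largest size of an optimal solution, over all such hypergraphs with at most $m$ edges, each of size at most $d$.

Throughout, $\zeta=(\ln2)^2$, and $\psi=\psi(\alpha,\beta)$ is as in the abstract. We write $h$ for the binary entropy function in nats. The parameters $\alpha,\beta$ are fixed, and limits are taken with
$$d\to\infty,\qquad \ln m/\ln d\to\infty. \tag{1}$$
Thus $d=m^{o(1)}$. There is no upper restriction on $m$.

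### A. Prior upper and lower bounds

**Claim 1** ([1, Theorem 3]). For $\beta<d$, $t_{0,\beta}(d,m)=O(\frac d\beta\log m)$.

The lower bound of [1] is inherited from traditional group testing. For large $m$ it reads $t_{1,1}(d,m)=\Omega(d\log m/\log d)$. The table compares earlier upper bounds with our results, in units of $d\ln m/\zeta$.

| Set-system | Earlier upper bound | Exact value |
|---|---|---|
| Arbitrary | $1$ [2] | $1$ |
| Distance $(0,\beta)$ | $O(1/\beta)$ [1] | $1/\beta$ |
| Uniform, or no nested edges | $1$ [2] | $1/2$ |
| Distance $(\beta,\beta)$ | $O(1/\beta)$ [1], [4] | $1/\min_j(\beta+j+\frac{\beta-1}j)$ |

## III. Tight Non-Adaptive Bounds

The two terms of $\psi$ come from two obstacles. The first consists of many unrelated pairs of edges, each pair differing in $\alpha+\beta$ vertices. The second consists of large clusters of edges with a common core, in which any two edges may be confused. The distance condition forces a large cluster to use many vertices, and more vertices give the designer more freedom. The integer $j$ balances these two effects.

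**Theorem 1.** Under (1),
$$t_{\alpha,\beta}(d,m)=(1+o(1))\frac{d\ln m}{\psi(\alpha,\beta)\,\zeta}.$$
For $\alpha=\beta$, the lower bound is attained by $d$-uniform hypergraphs.

**Corollary 1.** Under (1), every hypergraph with $m$ edges of size at most $d$, none containing another, has a solution of size $(\frac12+o(1))d\ln m/\zeta$. The constant is optimal even for $d$-uniform hypergraphs.

### A. The upper bound

**Proof of the upper bound.** Fix $\varepsilon\in(0,1)$. After deleting isolated vertices, $|V|\le dm$. Set
$$q=\lceil d/\ln2\rceil,\quad N=\lceil(1+3\varepsilon)(\log_2m)/\psi\rceil,\quad p=m^{-(1+2\varepsilon)/\psi},\quad t=\lceil2/\varepsilon\rceil .$$
Choose independent uniformly random maps $f_1,\dots,f_N:V\to[q]$, and test all sets $f_b^{-1}(y)$. This takes $(1+3\varepsilon+o(1))d\ln m/(\psi\zeta)$ tests. Two edges are unseparated exactly when they have the same image under every $f_b$.

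*Step 1: shadows.* Let $\delta>0$ be a small constant and $\lambda=4\beta(t+1)\delta$. Call $S\subseteq V$ *sparse* if $|f_b(S)|\le(\frac12+\delta)q$ for all but at most $\delta N$ indices $b$. Say that $S$ *shadows* $v\notin S$ if $S$ is sparse and $f_b(v)\in f_b(S)$ for all but at most $\lambda N$ indices.

Given the maps on $S$, this event depends only on their values at $v$. For sufficiently small $\delta$, its conditional probability is at most
$$\exp(h(\lambda)N)\,(\tfrac12+\delta)^{(1-\lambda-\delta)N}\le p. \tag{2}$$

With probability $1-o(1)$:

- (i) any two distinct vertices agree under at most $\delta N$ maps;
- (ii) every edge is sparse.

Indeed, (i) fails with probability at most $(dm)^22^Nq^{-\delta N}=o(1)$. For (ii), we have $\mathbb E|f_b(e)|\le(\frac12+o(1))q$. By the bounded differences inequality, $|f_b(e)|>(\frac12+\delta)q$ has probability at most $\exp(-\delta^2d)$. So (ii) fails with probability at most $m2^N\exp(-\delta^3dN)=o(1)$.

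Write a pair of edges as $S\cup P$ and $S\cup P'$, where the *core* $S$ is their intersection and the *petals* $P,P'$ are their differences. If the pair is unseparated, $|P|,|P'|<4\beta$, and (i) and (ii) hold, then
$$S\setminus\Lambda\text{ shadows every vertex of }P\cup P'\text{ whenever }|S\cap\Lambda|\le4\beta t. \tag{3}$$
To see this, note that $f_b(v)\in f_b(S\cup P')$ for all $v\in P$ and all $b$. Deleting $P'$ and $S\cap\Lambda$ spoils at most $\delta N$ indices per deleted vertex. The case $v\in P'$ is symmetric.

*Step 2: easy pairs.* Suppose $|P|\ge4\beta$. If the pair is unseparated and (ii) holds, then $S\cup P'$ shadows all of $P$. Since $\psi\le2\beta$, this occurs for some pair with probability at most $m^2p^{4\beta}=o(1)$.

There are at most $M=m(d+1)^{4\beta}=m^{1+o(1)}$ ways to split an edge into a core and a petal of size less than $4\beta$. By the distance condition, a core has at most one petal of size less than $\beta$. Hence at most $M$ of the remaining pairs have such a petal. They satisfy $|P|+|P'|\ge\alpha+\beta\ge\psi$. By (2) and (3), all are separated except with probability $Mp^\psi+o(1)=o(1)$.

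From now on, both petals have size in $[\beta,4\beta)$.

*Step 3: decomposing the petals.* Let $\mathcal P(S,a)$ be the family of $a$-sets $P$, disjoint from $S$, with $S\cup P\in E$. Put $j(a)=a-\beta+1$. Two members of this family share fewer than $j(a)$ vertices. Let $n_s=m^{s\varepsilon}$.

We partition $\mathcal P(S,a)$ into *classes*. Each class has an integer *level* $s\in[0,1/\varepsilon]$ and a *kernel* $K$, with $|K|<a$, contained in all its members. The partition satisfies:

- (a) in a class of level $s$, each vertex outside the kernel lies in at most a $1/n_s$ fraction of the members;
- (b) at most $n_{s+1}^{j(a)}$ members of $\mathcal P(S,a)$ have level at most $s$.

To construct it, let $\mathcal P$ be the family not yet assigned, and let $s\ge0$ be minimal with $|\mathcal P|\le n_{s+1}^{j(a)}$. If $s=0$, make $\mathcal P$ a class of level $0$ with empty kernel. Otherwise start from $K=\emptyset$. While some vertex outside $K$ lies in more than a $1/n_s$ fraction of the members containing $K$, add it to $K$. This stops with $|K|<j(a)$, since otherwise more than $|\mathcal P|/n_s^{j(a)}>1$ members would share $j(a)$ vertices. Make the members containing $K$ a class of level $s$, and repeat. Levels never increase, which gives (b).

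Order each pair so that the level $s$ of $P$ is at least that of $P'$. Let $K$ be the kernel of the class of $P$. The *tail* of the pair is the nonempty set $L=P\setminus K$. Its *type* is $(a,a',\kappa,s)=(|P|,|P'|,|K|,s)$. There are $O(1)$ types.

*Step 4: active classes.* Fix a type and a set $\Lambda\subseteq V$. Consider a class of some $\mathcal P(S,a)$ with level $s$ and kernel $K$ of size $\kappa$. Call it *$\Lambda$-active* if there is a $P'\in\mathcal P(S,a')$ of level at most $s$, disjoint from $K$, such that $K\cup P'$ avoids $\Lambda$ and all its vertices are shadowed by $S\setminus\Lambda$.

Let $w(\Lambda)$ be the total size of the $\Lambda$-active classes. It depends only on the maps outside $\Lambda$. Under (ii), $w(\Lambda)\le w(\emptyset)$.

Put $J=j(\min\{a,a'\})$. By (b), there are at most $Mn_{s+1}^J$ triples $(S,P,P')$ with petal sizes $a,a'$ and both levels at most $s$. Therefore (2) gives
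$$\mathbb E\,w(\emptyset)\le Mp^\kappa\min\{1,\ n_{s+1}^Jp^{a'}\}\le Mn_{s+1}\,p^{\kappa+a'/J}=:\bar w .$$
By Markov's inequality, with probability $1-o(1)$:

- (iii) $w(\emptyset)\le d\bar w$ for every type.

Since $a+a'/J\ge(\beta+J-1)(1+1/J)=\beta+J+\frac{\beta-1}J\ge\psi$, we have
$$d^2\bar w\,p^{a-\kappa}/n_s\le d^2Mm^\varepsilon p^\psi=m^{-\varepsilon+o(1)}. \tag{4}$$

*Step 5: no edge meets many disjoint tails.* A *configuration* consists of an edge $e_0$ and $t$ unseparated pairs of one type, whose tails $L_1,\dots,L_t$ are disjoint, each meet $e_0$, and avoid all the sets $K_i\cup P_i'$. We show that with probability $1-o(1)$ there is no configuration.

Let $\Lambda$ contain each vertex independently with probability $1/d$, independently of the maps. Let $\mathcal E$ be the event that, for some type and some edge $e_0$, both of the following hold:

- $w(\Lambda)\le d\bar w$;
- there are $t$ petals in $\Lambda$-active classes whose tails are disjoint subsets of $\Lambda$, each meeting $e_0$ and shadowed by the corresponding $S_i\setminus\Lambda$.

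Condition on $\Lambda$ and on the maps outside $\Lambda$. By (a), at most $d\,w(\Lambda)/n_s$ petals of active classes have a tail meeting $e_0$. The vertices of disjoint tails inside $\Lambda$ are shadowed independently. So (2) and (4) give
$$\Pr[\mathcal E]\le m^{1-\varepsilon t+o(1)}\le m^{-1+o(1)}.$$

Conversely, fix maps that satisfy (i)–(iii) and have a configuration. With probability at least $d^{-4\beta t}(1-1/d)^{2dt}=m^{-o(1)}$, the set $\Lambda$ meets the union of the edges of the $t$ pairs exactly in $\bigcup L_i$. In that case $\mathcal E$ holds, by (3). Such maps therefore have probability at most $m^{-1+o(1)}$.

*Step 6: the repair.* Fix maps that separate all easy pairs and have no configuration. Take a maximal family of unseparated pairs with disjoint tails, and let $B$ be the union of these tails.

Draw an arc from pair $i$ of the family to pair $i'$ if $L_{i'}$ meets $K_i\cup P_i'$. There are no loops, and out-degrees are at most $8\beta$, so this graph is $(16\beta+1)$-colorable. Any edge of $H$ meets fewer than $t$ tails of each color and type. Hence $|e\cap B|=O(1)$ for all $e\in E$.

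By maximality, the tail of every unseparated pair meets $B$. Its two edges thus have distinct intersections with $B$, both of bounded size. A uniformly random subset of $B$ separates them with probability $\Omega(1)$. By a union bound, $O(\log m)$ further tests complete the solution. Let $\varepsilon\to0$. ∎

### B. The lower bound

Given sets $x_1,\dots,x_n\subseteq[k]$, say that $S\subseteq[n]$ *covers* $v\notin S$ if $x_v\subseteq\bigcup_{u\in S}x_u$. Let $\varphi(S)$ be the number of such $v$, divided by $n$. The following estimate is proved in Section IV.

**Lemma 1.** Suppose $d\to\infty$, $\ln n/\ln d\to\infty$ and $k=\Theta(d\ln n)$. Uniformly over $x_1,\dots,x_n$, a uniformly random $d$-subset $S$ satisfies
$$\mathbb E\,\varphi(S)\ge\exp\big(-(\zeta+o(1))k/d\big).$$

**Proof of the lower bound.** Fix a small $\varepsilon>0$. Both constructions draw at most $m$ independent random $r$-subsets of $[n]$, where $r=\Theta(d)$ and $n=m^{\Theta(1)}$. Two of these share at least half their elements with probability at most $2^r(r/n)^{r/2}=m^{-\omega(1)}$. So with probability $1-o(1)$, edges from different draws differ by at least $\beta$ in both directions.

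*First construction.* Let $b=\alpha+\beta$, $r=\lfloor d/b\rfloor-1$, $n=\lceil m^\varepsilon\rceil$ and $k=\lfloor(1-2\varepsilon)d\ln m/(b\zeta)\rfloor$. The ground set consists of $n$ blocks. Block $v$ is a disjoint union $P_v\cup P'_v$, with $|P_v|=\beta$ and $|P'_v|=\alpha$.

Draw $\lfloor m/2\rfloor$ independent uniform pairs $(S,v)$ with $|S|=r$ and $v\notin S$. Each draw gives two edges: the blocks of $S$ together with $P_v$, or together with $P_v'$.

Fix $k$ tests, and let $x_v$ index the tests meeting block $v$. If $S$ covers $v$, the two edges are unseparated. By Lemma 1, this has probability at least $m^{-1+2\varepsilon-o(1)}$. The tests thus form a solution with probability at most $\exp(-m^{2\varepsilon-o(1)})$. There are only $2^{kbn}=\exp(m^{\varepsilon+o(1)})$ choices of tests. Hence some hypergraph of distance $(\alpha,\beta)$ needs more than $k$ tests.

*Second construction.* Fix $j\ge1$, and set
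$$a=\beta+j-1,\quad n=\lceil m^{1/(j+1)}\rceil,\quad k=\Big\lfloor(1-\varepsilon)\frac{jd\ln n}{a\zeta}\Big\rfloor,\quad \phi_0=n^{-(1-\varepsilon/2)j/a}.$$
Let $\phi$ range over the $g=O(\log n)$ numbers $2^i\phi_0\le1$ with $i\ge0$, and put $N_\phi=\lceil2\phi^{-a}\rceil$. For each $\phi$, draw $\lfloor m/(gN_\phi)\rfloor$ independent clusters on $V=[n]$.

A cluster has a uniform $(d-a)$-set $S$ as its core, and $N_\phi$ independent uniform $a$-subsets of $V\setminus S$ as its petals. Discard every petal that shares at least $j$ vertices with another petal of the cluster. Each remaining petal $P$ gives an edge $S\cup P$. These edges have size $d$ and differ by at least $\beta$ in both directions. In total there are at most $m$ edges.

Fix $k$ tests, and let $x_v$ index those containing $v$. Lemma 1 gives $\mathbb E\varphi(S)\ge2\phi_0$. Since $\mathbb E\varphi(S)\le\phi_0+\sum_\phi2\phi\Pr[\varphi(S)\ge\phi]$, some $\phi$ satisfies
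$$\Pr[\varphi(S)\ge\phi]\ge\phi_0/(2g\phi).$$

Consider a cluster for this $\phi$, and condition on a core with $\varphi(S)\ge\phi$. Fix a set $Q$ of $\lceil\phi n\rceil\ge n^{\varepsilon/2}$ covered vertices. Each petal lies in $Q$ with probability $(1+o(1))\phi^a$. So at least two petals do, with probability $\Omega(1)$. The expected number of discarded petals inside $Q$ is
$$O(N_\phi\phi^a\cdot N_\phi n^{-j})=O(\phi_0^{-a}n^{-j})=o(1).$$
Thus the cluster contains an unseparated pair with conditional probability $\Omega(1)$.

By independence of the clusters, the tests form a solution with probability at most
$$\exp\big(-\Omega(m\phi^{a-1}\phi_0/g^2)\big)\le\exp\big(-\Omega(m\phi_0^a/g^2)\big)=\exp\big(-n^{1+\varepsilon j/2-o(1)}\big).$$
There are $2^{kn}=\exp(n^{1+o(1)})$ choices of tests. Hence some $d$-uniform hypergraph of distance $(\beta,\beta)$ needs more than
$$k=(1-\varepsilon+o(1))\frac{d\ln m}{(\beta+j+\frac{\beta-1}j)\,\zeta}$$
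tests.

Take the best of these constructions and let $\varepsilon\to0$. When $\alpha=\beta$, the second construction with $j=1$ matches the first, so uniform hypergraphs suffice. ∎

## IV. The Covering Estimate

Notation in this section is independent of Section III-A. Let $\mu$ be a finite measure on the subsets of a finite set $X$. Write $\mu[A]=\mu\{Z:Z\supseteq A\}$ and
$$P_t^\mu(U)=\mu^{\otimes t}\{Z_1\cup\dots\cup Z_t\supseteq U\},\qquad K(\mu,z)=\sum_{A\subseteq X}\frac{z^{|A|}}{\mu[A]}.$$

### A. Covering a fixed set

**Lemma 2.** For each $\varepsilon\in(0,1)$, all $d\ge d_0(\varepsilon)$, and all $X$ and $\mu$,
$$P_d^\mu(X)\ge \exp(-\varepsilon|X|)\,K(\mu,z)^{-d},\qquad\text{where } z=(1+\varepsilon)\zeta/d^2 .$$

The idea is to force each sample to contain a few random uncovered points, and to pay for this in relative entropy. A potential function balances the payment against the progress made.

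**Proof.** We may assume that $K=K(\mu,z)$ is finite. Both sides scale in the same way with $\mu$, so we may also assume that $\mu$ is a probability measure. Write $P_t=P_t^\mu$ and $X=[w]$.

*Step 1: a crude bound.* For $1\le t\le d$ and $U\subseteq X$,
$$P_t(U)\ge K^{-t}(t^2z/2)^{|U|}. \tag{5}$$
For $t=1$, this follows from $K\ge z^{|U|}/\mu[U]$. For the induction step, put $y=t^2z/2\le\frac12$ and $c=1/y-1$. By Cauchy–Schwarz, $Z\sim\mu$ satisfies
$$\mathbb E(1+c)^{|Z\cap U|}=\sum_{A\subseteq U}c^{|A|}\mu[A]\ge(1+\sqrt{cz})^{2|U|}/K .$$
Hence
$$P_{t+1}(U)=\mathbb E\,P_t(U\setminus Z)\ge K^{-t-1}\big(\sqrt y+\sqrt{(1-y)z}\big)^{2|U|}.$$
The expression in parentheses is at least $(t+1)\sqrt{z/2}$, which proves (5).

*Step 2: the potential.* Choose constants depending only on $\varepsilon$:

- $\eta\in(0,\frac14)$ with $(1-2\eta)^{-2}\le1+\varepsilon$, and $\theta^*=\ln(2/(\eta^2\zeta))$;
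- $\rho>0$ with $\rho(\theta^*)^2/2\le\varepsilon/4$;
- $\gamma\in(0,\frac12)$ with $h(\gamma)+\gamma\theta^*\le\varepsilon/4$.

Below, $C$ denotes constants depending only on $\varepsilon$. Define
$$\Gamma(\theta)=\theta\ \ (0\le\theta\le\ln2),\qquad \Gamma(\theta)=\frac{\zeta}{-\ln(1-\mathrm e^{-\theta})}\ \ (\theta\ge\ln2).$$
This function is continuously differentiable. It is convex, because for $\theta>\ln2$ its second derivative has the sign of $2+\mathrm e^\theta\ln(1-\mathrm e^{-\theta})\ge2-2\ln2$. In particular, $\Gamma(\theta)\ge\theta$. Moreover,
$$\Gamma(\theta)^2\le\zeta\,\Gamma'(\theta)(\mathrm e^\theta-1). \tag{6}$$
Equality holds for $\theta\ge\ln2$. For smaller $\theta$, use that $\theta^2/(\mathrm e^\theta-1)$ increases on $(0,1]$.

For real $u$ and $\tau\in[0,1]$, set
$$F(u,\tau)=\max_{0\le\theta\le\theta^*}\big\{u\theta-\tau^2\Gamma(\theta)-\rho\theta^2/2\big\}.$$
Then $F$ is nondecreasing and $\theta^*$-Lipschitz in $u$. Also $F(1,1)=0$ and $F(u,0)\ge\theta^*u-\varepsilon/4$.

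Let $\theta$ be the maximizer. Put $c=\mathrm e^\theta-1$ and $a=\sqrt{\zeta c/u}$, with $a=0$ if $\theta=0$. If $\theta>0$, then $u\ge\tau^2\Gamma'(\theta)+\rho\theta$. This gives $a\le a^*:=\sqrt{\zeta\mathrm e^{\theta^*}/\rho}$ and, by (6), $\tau\Gamma(\theta)\le au$. For $g\ge0$ and $0\le\Delta\le\tau$, it follows that
$$F(u-g,\tau-\Delta)\le F(u,\tau)-\theta g+2\Delta au+C(g+\Delta)^2. \tag{7}$$
Indeed, the objective is $\rho$-strongly concave. The change of arguments adds to it a $C(g+\Delta)$-Lipschitz function, whose value at $\theta$ is at most $-\theta g+2\tau\Delta\Gamma(\theta)$.

*Step 3: the process.* Let $R$ be a large constant and $\sigma=d^{-1/(2R)}$. Let $D$ be the largest multiple of $R$ not exceeding $(1-\eta)d$. For large $d$, we have $\zeta/D^2\le z$. We write $\mathbb H$ for entropy and $\mathrm{KL}$ for relative entropy.

Let $U\subseteq X$ be random and let $W$ be a finite random variable. Call $(W,U)$ *$B$-regular* if every finite $Y$, jointly distributed with them and with $\mathbb H(Y)\le B$, satisfies
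$$\sum_i\mathbb E\big(\Pr[i\in U\mid W,Y]-\Pr[i\in U\mid W]\big)^2\le\sigma w .$$
The corresponding sum of absolute values is then at most $\sqrt\sigma\,w$.

Any pair can be made $B$-regular by adjoining to $W$ a variable of entropy at most $B/\sigma$, generated from $(W,U)$ and fresh randomness. To do so, adjoin violating variables one at a time. Each raises $\sum_i\mathbb E(\Pr[i\in U\mid W]^2)$ by more than $\sigma w$, and this sum never exceeds $w$.

**Algorithm 1 (biased sampling).** Start with $U=X$ and constant $W$. For each phase $r=0,\dots,R-1$:

1. Let $u_i=\Pr[i\in U\mid W]$. Let $\theta_i,c_i,a_i$ be the values from Step 2 at $(u_i,1-r/R)$.
2. Repeat $D/R$ times, with $U^\circ$ the currently uncovered set. Draw independent uniform $\xi_i\in[0,1]$, and set $A=\{i\in U^\circ:\xi_i<a_i/D\}$. Sample $Z$ from $\mu$ conditioned on $Z\supseteq A$, and mark $Z$ as covered.
3. Let $U'$ be the uncovered set. As above, generate $Y$ with $\mathbb H(Y)\le\sigma^{r+1}w$ so that $(W',U')$ is $\sigma^{r+2}w$-regular, where $W'=(W,Y)$. Continue with $(W',U')$.

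Phase $r$ thus starts with a $\sigma^{r+1}w$-regular pair. Put
$$\Phi_r=\sum_i\mathbb E\,F(u_i,1-r/R),\qquad \pi_r=\mathbb E|U\setminus U'|/w ,$$
and define $\Phi_R$ in the same way from the final pair. Then $\Phi_0=0$ and $\sum_r\pi_r\le1$.

*Step 4: the cost of a phase.* Fix one sample $Z$ of phase $r$. Let $\mathcal F$ consist of $W$ and all earlier samples. The *cost* of $Z$ is $\mathbb E\,\mathrm{KL}(\mathrm{law}(Z\mid\mathcal F)\,\|\,\mu)$. Given also $A$, this divergence equals $-\ln\mu[A]$. Hence
$$\text{cost}=-\mathbb E\ln\mu[A]-\mathbb H(A\mid\mathcal F)+\mathbb H(A\mid\mathcal F,Z).$$
Jensen's inequality, applied conditionally on $W$, gives
$$-\mathbb E\ln\mu[A]\le\ln K+\mathbb E|A|\ln(D^2/\zeta)-\mathbb H(A\mid W).$$

Let $\tilde u_i=\Pr[i\in U^\circ\mid W,A\cap[i-1]]$ and $q_i=\Pr[i\in A\mid\mathcal F,Z]$. Then
$$\mathbb H(A\mid W)=\sum_i\mathbb E\,h(a_i\tilde u_i/D),\qquad \mathbb H(A\mid\mathcal F)=\sum_i\mathbb E[\tilde u_i\,h(a_i/D)],$$
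$$\mathbb H(A\mid\mathcal F,Z)\le\mathbb E\sum_{i\in U^\circ\cap Z}h(q_i),\qquad \Pr[i\in A\mid W]=\mathbb E[q_i\mid W]=\frac{a_i}D\,\mathbb E[\tilde u_i\mid W].$$
Now use $h(x)\ge x\ln(\mathrm e/x)-x^2$ and $a_i^2=\zeta c_i/u_i$, and add and subtract $\sum_i\mathbb E[q_i\ln c_i]$. The terms in $\ln D$ cancel, leaving
$$\text{cost}\le\ln K+\frac1D\sum_i\mathbb E\Big[a_i\tilde u_i\Big(\ln\frac{\tilde u_i}{u_i}-2\Big)\Big]+\mathbb E\sum_{i\in U^\circ\cap Z}\big(h(q_i)+q_i\ln c_i\big)+\frac{Cw}{D^2}. \tag{8}$$
Terms with $a_i=0$ are read as zero.

For the first sum, note that $\mathbb H(A)\le w\,h(a^*/D)\le\sigma^Rw$. Regularity applied to $A$, Jensen's inequality, and $U'\subseteq U^\circ\subseteq U$ give
$$\sum_i\mathbb E|\tilde u_i-u_i|\le(\pi_r+\sqrt\sigma)w .$$
Since $\mathbb E[\tilde u_i\mid W]\le u_i$, we may replace $-\tilde u_i\ln u_i$ by $-u_i\ln u_i$ in (8). On $[0,1]$ we have $|x\ln x-y\ln y|\le\sqrt{|x-y|}$, because $\int_0^1(1+\ln x)^2dx=1$. The first sum is therefore at most
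$$-2\sum_i\mathbb E[a_iu_i]+3a^*w\sqrt{\pi_r+\sqrt\sigma}.$$

In the second sum, each term is at most $\ln(1+c_i)=\theta_i$. If $q_i<\gamma$, it is at most $\varepsilon/4$. Say that $i$ is *credited* if some sample of the phase has $i\in U^\circ\cap Z$ and $q_i\ge\gamma$. Let $g_i=\Pr[i\text{ is credited}\mid W']$. Each point lies in $U^\circ\cap Z$ at most once, so the total cost of phase $r$ is at most
$$\frac DR\ln K+\sum_i\mathbb E\Big[\theta_ig_i-\frac{2a_iu_i}R\Big]+\frac{\varepsilon\pi_rw}4+\frac{Cw}R\sqrt{\pi_r+\sqrt\sigma}+\frac{Cw}D. \tag{9}$$

*Step 5: the change of potential.* Let $\hat A$ be the set of $i$ with $\xi_i<a^*/D$ at some time in the phase. Its indicators are mutually independent, independent of $W$, and have mean at most $a^*/R$. Their mutual informations with $W'$ therefore sum to at most $\mathbb H(Y)\le\sigma w$.

Given $(\mathcal F,Z)$, the set $A$ is independent of the later samples and of $Y$. So, given $W'$ and all samples up to the end of the phase, a credited point lies in $\hat A$ with probability at least $\gamma$. Hence $g_i\le\Pr[i\in\hat A\mid W']/\gamma$, and Pinsker's inequality yields
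$$\sum_i\mathbb E\,g_i^2\le C(R^{-2}+\sigma)w .$$
Also $\Pr[i\in U'\mid W']\le\Pr[i\in U\mid W']-g_i$. Regularity applied to $Y$, together with (7), now gives
$$\Phi_{r+1}\le\Phi_r-\sum_i\mathbb E\Big[\theta_ig_i-\frac{2a_iu_i}R\Big]+C(R^{-2}+\sqrt\sigma)w. \tag{10}$$

*Step 6: conclusion.* Let $Q$ be the joint law of the $D$ samples, and let $U_{\rm end}$ be the set they leave uncovered. By the chain rule and convexity, $\mathrm{KL}(Q\|\mu^{\otimes D})$ is at most the total cost. Add (9) and (10) over all phases, using concavity of the square root and $\Phi_R\ge\theta^*\mathbb E_Q|U_{\rm end}|-\varepsilon w/4$. We obtain
$$\mathrm{KL}(Q\|\mu^{\otimes D})+\theta^*\mathbb E_Q|U_{\rm end}|\le D\ln K+\big(\varepsilon/2+CR^{-1/2}+o(1)\big)w,$$
where the $o(1)$ term does not depend on $X$ or $\mu$.

Take $R$ large, and then $d$ large. By Jensen's inequality,
$$\mathbb E_{\mu^{\otimes D}}\exp(-\theta^*|U_{\rm end}|)\ge K^{-D}\exp(-\varepsilon w).$$
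By (5), the remaining $d-D\ge\eta d$ samples cover $U_{\rm end}$ with probability at least $K^{-(d-D)}\exp(-\theta^*|U_{\rm end}|)$. The lemma follows. ∎

### B. Covering a column by other columns

To deduce Lemma 1, we must prevent a column from covering itself. Small subsets of a typical column lie in many other columns. Large subsets may not, so we treat them separately.

**Proof of Lemma 1.** Choose $v\in[n]$ uniformly, and draw $d$ independent uniform samples from $[n]\setminus\{v\}$. They can be extended to a uniform $d$-subset of $[n]\setminus\{v\}$. So $\mathbb E\varphi(S)$ is at least $1-d/n$ times the probability that the samples cover $v$.

Fix $\varepsilon\in(0,\frac1{10})$, and set
$$\ell=k/d,\quad D=\lfloor(1-2\varepsilon)d\rfloor,\quad z=(1+\varepsilon^3)\zeta/D^2\le d^{-2},\quad s=\lceil\ell d^{-0.1}\rceil+10 .$$
Let $N_A=|\{u:x_u\supseteq A\}|$ and $K_v=\sum_{A\subseteq x_v}z^{|A|}n/N_A$. Let $X$ be the part of $x_v$ missed by the first $\lceil\varepsilon d\rceil$ samples. Consider three events.

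1. $\ln K_v\le(1+\varepsilon)kz$. We have $K_v\ge1$ and $\mathbb EK_v\le(1+z)^k$. By the inequalities of Jensen and Markov, this event has probability at least $\varepsilon/2$.
2. Every $A\subseteq x_v$ with $|A|\le2s$ has $N_A\ge n\,d^{-1.2\max\{|A|,s\}}$. For $s\le t\le2s$, there are at most $(\mathrm e\,d^{1.1})^t$ subsets of $[k]$ of size at most $t$. So this event fails with probability at most $\sum_{t\ge s}(\mathrm e\,d^{-0.1})^t=o(1)$.
3. $|X|\le4\ell/\varepsilon^2$. With $y=(N_{\{i\}}-1)/(n-1)$, a point $i\in\bigcup_ux_u$ lies in $X$ with probability at most $1/n+y(1-y)^{\varepsilon d}\le1/(\varepsilon d)$. So this event fails with probability at most $\varepsilon/4$.

All three hold with probability at least $\varepsilon/5$. Fix such $v$ and $X$, and let $\mu$ be the law of $x_u\cap X$ for a further sample $u$.

Since $s\ln d=o(\ln n)$, every $A\subseteq X$ with $|A|\le2s$ has $N_A\ge d^2$. Hence $\mu[A]\ge(1-d^{-2})N_A/n$ for these sets. Any $B\subseteq X$ with $|B|\ge s$ splits into at most $G=\lceil|X|/s\rceil=O(d^{0.1})$ parts with sizes in $[s,2s]$. Using one sample per part gives
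$$P_G^\mu(B)\ge d^{-1.25|B|}. \tag{11}$$
Since $s\ge10$, we also have
$$\sum_{B\subseteq X,\ |B|\ge s}d^{-0.35|B|}\le\sum_{t\ge s}\big(\mathrm e|X|d^{-0.35}/s\big)^t\le d^{-2}. \tag{12}$$

Obtain $\nu$ from $\mu$ by adding mass $d^{-1.6|B|}$ at every $B\subseteq X$ with $|B|\ge s$. Splitting the sum that defines $K(\nu,z)$ at size $s$, and using (12), gives
$$K(\nu,z)\le K_v/(1-d^{-2})+d^{-2}\le(1+3d^{-2})K_v .$$

Next, expand $P_D^\nu(X)$ according to which coordinates use the added mass. Suppose these take the values $B_1,\dots,B_i$, with union $B$. By (11),
$$P^\mu_{D-i}(X\setminus B)\le P^\mu_{D+G}(X)\,d^{1.25(|B_1|+\dots+|B_i|)}.$$
Summing with (12) gives $P_D^\nu(X)\le(1+d^{-2})^DP_{D+G}^\mu(X)$.

Apply Lemma 2 to $\nu$, with $\varepsilon^3$ and $D$ in place of $\varepsilon$ and $d$. We get
$$P^\mu_{D+G}(X)\ge(1-o(1))\exp\big(-4\varepsilon\ell-(1+\varepsilon)kzD\big)\ge\exp\big(-(\zeta+O(\varepsilon))\ell\big).$$
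In total we used $\lceil\varepsilon d\rceil+D+G\le d$ samples. Since $\ell\to\infty$, the factor $\varepsilon/5$ is absorbed in the exponent. Let $\varepsilon\to0$. ∎

## V. Concluding Remarks

Theorem 1 gives the worst-case cost of non-adaptive generalized group testing to first order, for every fixed distance. It does not cover bounded $d$, polynomially many edges, or distances that grow with $d$. The lower bound comes from specially constructed hypergraphs, so the factor $\log d$ between the known bounds for the complete $d$-uniform hypergraph remains. It would also be interesting to find the leading constants for a fixed number of stages.
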